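# The strength of local cuts for consecutive ones patchings

Claude

*Autonomous unpublished manuscript*

**Abstract** In the minimum length patching problem, zeros of a 0/1-matrix with $n$ columns are turned into ones so that the result has the consecutive ones property and as few ones as possible. Pfetsch, Rinaldi, and Ventura solve it with local cuts, which they derive from the dominant polyhedra of submatrices with $k$ columns. We show that the worst-case integrality gap left by all these cuts is $\Omega(n/k)$ and $O(n/k+\log^2 n)$. We then introduce *terminal cuts*, which also involve only $k$ columns and whose oracle needs $k2^{k-1}$ maximum flow computations. For all $3\le k\le n$, they leave a worst-case gap of $\Theta(\log(2n/k))$. Up to a constant factor, this is best possible for valid inequalities of the dominant that involve $k$ columns. The bounds concern the total number of ones, possibly weighted by rows, and not the number of added ones.

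**Keywords** Consecutive ones property · Local cuts · Integrality gap · Linear arrangement

**Mathematics Subject Classification** Primary 90C57; Secondary 90C10 · 68W25

## 1 Introduction

A 0/1-matrix has the *consecutive ones property* (C1P) if there is an ordering of its columns in which the ones of every row form an interval. A *patching* of $M\in\{0,1\}^{m\times n}$ is a C1P matrix $X\ge M$, and its *length* is its number of ones. Finding a patching of minimum length is NP-hard, see [19].

Pfetsch, Rinaldi, and Ventura [19] developed a branch-and-cut algorithm for this problem, building on the polyhedral work of Oswald and Reinelt [18]. A key ingredient is a version of the local cuts of Applegate et al. [1], see also [8]. One keeps $k$ columns of $M$, optimizes over the patchings of this submatrix by dynamic programming, and uses this oracle to separate over the dominant of the submatrix. We call the resulting inequalities *minor cuts*. On instances with 20 to 30 columns, minor cuts with $k=10$ reduce the average root gap from about 41% to about 9% [19, Table 1].

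Since the oracle is exponential in $k$, one would like to know what a given $k$ can achieve as $n$ grows, and whether the same $k$ columns can be put to better use. As far as we know, neither question has been studied for this problem. We prove the following worst-case integrality gaps for the minimum length objective, where $3\le k\le n$.

| Inequalities on at most $k$ columns | Gap |
|---|---|
| All minor cuts | $\Omega(n/k)$ and $O(n/k+\log^2 n)$ |
| All terminal cuts (Sect. 3) | $\Theta(\log(2n/k))$ |
| All valid inequalities of the dominant | $\Theta(\log(2n/k))$ |

Terminal cuts retain the other $n-k$ columns at zero cost instead of deleting them. This adds one minimum cut computation to each transition of the dynamic program, and it improves the dependence on $n/k$ exponentially. Terminal cuts on three columns have a smaller worst-case gap than minor cuts on $o(n/\log n)$ columns. On any fixed fraction of the columns, they leave a constant gap for any number of rows.

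### 1.1 Applications and related work

Minimum length patching models the total time of open stacks in cutting processes and the wire length in gate matrix layout [19]. If each row has two ones, it is the minimum linear arrangement problem, with the objective increased by the number of edges.

For linear arrangement, the spreading metrics of Even et al. [12] give an $O(\log n)$-approximation (Rao and Richa [20]). Semidefinite relaxations give $O(\sqrt{\log n}\log\log n)$ [6,14], and we do not improve this ratio in polynomial time. Our case $k=3$ is close to this line of work, in particular to the flow metrics of Bornstein and Vempala [3] and the betweenness model of Caprara et al. [5]. The main work lies in obtaining the right dependence on $k$.

The closest result of that kind is due to Charikar, Makarychev, and Makarychev [7]. If all $k$-point subsets of an $n$-point metric embed isometrically into $\ell_1$, then the whole metric embeds with distortion $O(\log(2n/k))$. We borrow two ideas from them: the radius at which a ball first contains $n/k$ points, and locally sparse random graphs as lower bound instances. An embedding controls only pairs of points, whereas we need an ordering that controls rows with arbitrarily many ones.

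### 1.2 Outline of the paper

Sect. 2 fixes notation and provides two tools. In Sect. 3 we define terminal cuts and give their oracle. Their gap is determined in Sect. 4, and minor cuts are treated in Sect. 5. Sect. 6 derives a trade-off between running time and approximation ratio, and Sect. 7 lists open questions.

## 2 Basic definitions and results

Throughout, $3\le k\le n$, and $M\in\{0,1\}^{m\times n}$ has no zero row. All implicit constants are absolute. Let $V=\{1,\dots,n\}$ be the set of columns, and let $R_i\subseteq V$ be the set of columns in which row $i$ has a one. For $J\subseteq V$, the matrix $X_J$ consists of the columns of $X$ in $J$.

For an ordering $\pi$ of $V$, let $X^\pi(i,j)=1$ if $j$ belongs to the shortest interval of $\pi$ containing $R_i$, and $X^\pi(i,j)=0$ otherwise. We write $\lambda_\pi(i)$ for the size of this interval. Each $X^\pi$ is a patching, and each patching dominates some $X^\pi$. Hence the minimum length and the *dominant* are
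$$\mathrm{OPT}(M)=\min_\pi\sum_i\lambda_\pi(i),\qquad D^+(M)=\operatorname{conv}\{X^\pi\}+\mathbb R_+^{m\times n}.$$

The *minor closure* and the *projection closure* are
$$\begin{aligned}
L_k(M)&=\{X: X_J\in D^+(M_J)\text{ for all }|J|\le k\},\\
Q_k(M)&=\{X: X_J\in \operatorname{proj}_J D^+(M)\text{ for all }|J|\le k\},
\end{aligned}$$
where $\operatorname{proj}_J$ maps $X$ to $X_J$. Thus $Q_k(M)$ is described by all valid inequalities of $D^+(M)$ that involve at most $k$ columns. The worst-case gap of the minor closure is
$$g_L(n,k)=\sup_M\ \frac{\mathrm{OPT}(M)}{\min\{\langle\mathbb 1,X\rangle: X\in L_k(M)\}},$$
where $M$ has $n$ columns and any number of rows. We define $g_Q(n,k)$ in the same way.

For a given $X\in L_k(M)$, we denote the row sums by $\ell_i=\sum_jX(i,j)$. Since $X\ge M$, we have $\ell_i\ge|R_i|\ge1$.

A partition *separates* a set if the set meets at least two parts. In a metric space, $B(v,\rho)$ is the closed ball of radius $\rho$ around $v$. We use the random partitions of Calinescu, Karloff, and Rabani [4] in the following form.

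**Lemma 1** (Mendel and Naor [16, Lemma 3.1]) *For every finite metric space and every $\Delta>0$, there is a random partition into sets of diameter at most $\Delta$ with the following property. For every point $v$ and $0<t\le\Delta/8$, the ball $B(v,t)$ lies in one part with probability at least $(|B(v,\Delta/8)|/|B(v,\Delta)|)^{16t/\Delta}$.*

Consequently, for every $t>0$, a subset of $B(v,t)$ is separated with probability at most
$$\frac{16t}{\Delta}\Big(1+\ln\frac{|B(v,\Delta)|}{|B(v,\Delta/8)|}\Big).\tag{1}$$

A *dissection* starts from $V$ and repeatedly replaces a set by the parts of a partition of it. It ends with sets of size at most $k$, which we call *final*. If $R_i$ lies in a final set, let $\sigma(i)=0$. Otherwise, let $\sigma(i)$ be the size of the last set that contains $R_i$.

**Lemma 2** *For every $X\in L_k(M)$ and every dissection, there is a random ordering $\pi$ with $\mathbb E\,\lambda_\pi(i)\le\ell_i+\sigma(i)$ for all $i$.*

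*Proof* Arrange the final sets so that every set of the dissection is an interval. For each final set $J$, the matrix $X_J$ dominates a convex combination of the patchings of $M_J$ given by orderings of $J$. Order $J$ at random according to this combination. If $R_i\subseteq J$, then $\mathbb E\,\lambda_\pi(i)\le\sum_{j\in J}X(i,j)\le\ell_i$. If $R_i$ lies in no final set, then $\lambda_\pi(i)\le\sigma(i)$. □

## 3 Terminal cuts

### 3.1 Basic results

A *split* at a column $t$ is an ordered partition $(A_t,B_t)$ of $V\setminus\{t\}$ into two possibly empty sets. Row $i$ is *active* for this split unless $R_i\subseteq A_t$ or $R_i\subseteq B_t$.

Let $J\subseteq V$ be a set of *terminals*. A *$J$-scheme* consists of an ordering of $J$ and, for each $t\in J$, a split at $t$ such that $A_t\cap J$ is the set of predecessors of $t$. The splits need not be nested outside $J$. The matrix $Y\in\{0,1\}^{m\times J}$ of the scheme has $Y(i,t)=1$ exactly if row $i$ is active for the split at $t$.

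Let $K(M,J)$ be the convex hull of these matrices plus $\mathbb R_+^{m\times J}$. Its valid inequalities are the *terminal cuts* on $J$. The *terminal closure* is
$$T_k(M)=\{X: X_J\in K(M,J)\text{ for all }|J|\le k\},$$
and $g_T(n,k)$ is its worst-case gap.

**Proposition 1** $D^+(M)\subseteq Q_k(M)\subseteq T_k(M)\subseteq L_k(M)$.

*Proof* The first inclusion holds by definition. An ordering $\pi$ of $V$ induces a $J$-scheme with matrix $X^\pi_J$, which gives the second. For the third, consider any $J$-scheme. If $t$ lies in the shortest interval of its ordering that contains $R_i\cap J$, then $R_i$ contains $t$ or meets both $A_t$ and $B_t$. Hence the matrix of the scheme dominates a patching of $M_J$. □

### 3.2 The optimization oracle

**Theorem 1** *Let $|J|=k$ and $C\in\mathbb Q_+^{m\times J}$. A $J$-scheme minimizing $\langle C,Y\rangle$ can be found by a dynamic program that performs at most $k2^{k-1}$ maximum flow computations on networks with $O(m+n)$ nodes.*

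*Proof* For $t\in J$ and $S\subseteq J\setminus\{t\}$, let $\kappa(S,t)$ be the minimum total weight $C(i,t)$ of the active rows, taken over all splits at $t$ with $A_t\cap J=S$. Rows containing $t$ are always active.

To account for the other rows, create a node for each column in $V\setminus\{t\}$. For each row $i$ with $t\notin R_i$, add an arc $(i',i'')$ of capacity $C(i,t)$, together with arcs $(v,i')$ and $(i'',v)$ of infinite capacity for all $v\in R_i$. A cut is forced to contain $(i',i'')$ exactly if $R_i$ has columns on both sides. Thus $\kappa(S,t)$ is obtained from a minimum cut between $S$ and $J\setminus(S\cup\{t\})$. If one of these sets is empty, the cut has value zero.

Once the ordering of $J$ is fixed, the splits can be chosen independently. The optimal value is therefore $f(J)$, where $f(\varnothing)=0$ and
$$f(S)=\min_{t\in S}\big(f(S\setminus\{t\})+\kappa(S\setminus\{t\},t)\big).$$
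There are $k2^{k-1}$ values of $\kappa$. □

Apart from the transition costs, this is the recursion of [19, Sect. 4.3.5], which goes back to de la Banda and Stuckey [10]. It can therefore replace the oracle in the separation procedure of [19].

For $k=3$ no oracle is needed. A *walk* $W$ from $u$ to $v$ with $q$ steps consists of columns $u=v_0,\dots,v_q=v$ and rows $i_1,\dots,i_q$ with $v_{p-1},v_p\in R_{i_p}$. For a column $a$, put $X(W,a)=\sum_pX(i_p,a)$. Let $d^a(b,c)$ be the minimum of $X(W,a)$ over all walks from $b$ to $c$ whose rows avoid $a$, where $\min\varnothing=\infty$.

**Proposition 2** *$T_3(M)$ consists of all $X\ge M$ such that*
$$d^a(b,c)+d^b(a,c)+d^c(a,b)\ge1\quad\text{for all distinct }a,b,c\in V.\tag{2}$$

*Proof* If $a$ is the middle terminal of an $\{a,b,c\}$-scheme, then every walk from $b$ to $c$ uses a row that is active at $a$. This proves necessity.

Conversely, choose nonnegative $p_a,p_b,p_c$ with sum 1 that are bounded by the respective terms of (2). With probability $p_a$, take the ordering $b,a,c$. At $b$ and $c$, use splits with one empty side. At $a$, use $A_a=\{v\ne a: d^a(b,v)\le\theta\}$, where $\theta$ is uniform in $[0,p_a)$. In this case a row $i$ avoiding $a$ is active at $a$ with probability at most $X(i,a)/p_a$. Treat $b$ and $c$ symmetrically. The expected matrix of the scheme is at most $X_{\{a,b,c\}}$. For $|J|\le2$, splits with one empty side suffice. □

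The inequalities behind (2) can thus be separated by shortest path computations. They correspond to the asteroidal triples of Tucker [21], which De Giovanni et al. [9] used to derive facets of the C1P polytope.

### 3.3 A metric on the columns

Fix $X\in L_k(M)$. The *length* of a walk $W$ is $\sum_p\ell_{i_p}=\sum_{a\in V}X(W,a)$. Let $d_q(u,v)$ be the minimum length of a walk from $u$ to $v$ with at most $q$ steps, where $q=\infty$ is allowed. Then $d=\min\{d_\infty,n\}$ is a metric on $V$ in which $R_i$ has diameter at most $\ell_i$. From now on, balls and diameters refer to $d$.

**Lemma 3** *Suppose that $X\in L_k(M)$ and $3q+1\le k$, or that $X\in T_3(M)$ and $q=\infty$. Then, for all $v\in V$ and $\rho\ge0$,*
$$|\{u: d_q(v,u)\le\rho\}|\le6\rho+1.$$
*In particular, $|B(v,\rho)|\le6\rho+1$ if $X\in T_3(M)$.*

*Proof* Let $S$ be the set in question and $s=|S|$. If $s=2$ then $\rho\ge1$, so we may assume $s\ge3$. For each $b\in S$, fix a walk $W_b$ from $v$ to $b$ with at most $q$ steps and length at most $\rho$. We claim that every three-element set $S'\subseteq S$ satisfies
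$$\sum_{a,b\in S',\,a\ne b}X(W_b,a)\ge1.\tag{3}$$

In the first case, let $J$ consist of the at most $3q+1$ columns on the three walks. In the second case, let $J=S'$. Consider an ordering of $J$ or a $J$-scheme, respectively. Let $a$ be the middle element of $S'$, and let $b,c$ be the other two. The walks $W_b$ and $W_c$ together join $b$ to $c$. Hence one of their rows has a one in column $a$ of the corresponding patching of $M_J$ or scheme matrix. Since the coefficients in (3) are nonnegative, the claim follows.

Each ordered pair $(a,b)$ occurs in $s-2$ sets $S'$. Summing (3) gives $\binom s3\le(s-2)s\rho$, that is, $s\le6\rho+1$. The last statement follows for $\rho<n$ and is trivial for $\rho\ge n$. □

## 4 The strength of terminal cuts

The following theorem is our main result.

**Theorem 2** *Let $3\le k\le n$.*

(1) *For every $X\in T_k(M)$, there is a random ordering $\pi$ with $\mathbb E\,\lambda_\pi(i)=O(\log(2n/k))\,\ell_i$ for every row $i$.*

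(2) *There is a matrix $M$ with $n$ columns and two ones per row, and a point $X\in Q_k(M)$, such that $\mathrm{OPT}(M)=\Omega(\log(2n/k))\,\langle\mathbb 1,X\rangle$.*

*Hence $g_T(n,k)$ and $g_Q(n,k)$ are both $\Theta(\log(2n/k))$.*

Since Part (1) holds row by row, it also applies when the rows carry nonnegative weights.

### 4.1 Rounding

For small $k$, we use the hierarchical partitions of Fakcharoenphol, Rao, and Talwar [13].

**Lemma 4** *For $X\in T_3(M)$, there is a random dissection with $\mathbb E\,\sigma(i)=O(\log n)\,\ell_i$ for all $i$.*

*Proof* Let $\Delta$ run through the powers of two in $[1,n)$ in decreasing order. At each scale, refine the current partition by the partition of $V$ from Lemma 1. Distinct columns have distance at least 2, so we end with singletons.

A set that is refined at scale $\Delta$ has diameter at most $2\Delta$. By Lemma 3, it has at most $13\Delta$ elements. For $v\in R_i$, the bound (1) gives
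$$\mathbb E\,\sigma(i)\le208\,\ell_i\sum_\Delta\Big(1+\ln\frac{|B(v,\Delta)|}{|B(v,\Delta/8)|}\Big).$$
There are $O(\log n)$ terms, and the logarithms telescope to at most $3\ln n$. □

For large $k$, we cut along the split at a random terminal. The difficulty is that a split may be balanced on the terminals and still leave almost all other columns on one side. The next lemma excludes this by choosing a terminal close to every column.

**Lemma 5** *Let $X\in T_k(M)$, $s\ge50$, and $0<\tau\le s/1000$. Let $U\subseteq V$ satisfy $|U|\ge s/2$, and suppose that $|B(v,\tau)|\ge n/k$ for all $v\in U$. Then there is a random partition of $U$ into two sets of size at most $\frac{15}{16}|U|$ that separates each $R_i\subseteq U$ with probability at most $6\ell_i/s$.*

*Proof* Choose a maximal subset of $U$ whose pairwise distances exceed $2\tau$. The balls of radius $\tau$ around its elements are disjoint, so it has at most $k$ elements. Assign each column of $U$ to one of them within distance $2\tau$. This partitions $U$ into at most $k$ cells $U_a$. Each cell has diameter at most $4\tau$ and, by Lemma 3, size at most $12\tau+1$.

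Choose $t_a\in U_a$ uniformly and independently for each cell, and let $J$ be the set of these columns. Since $X_J\in K(M,J)$, we can draw a $J$-scheme whose matrix satisfies
$$\mathbb E[Y\mid J]\le X_J.\tag{4}$$
Independently of $J$ and the scheme, choose an index $a$ with probability $|U_a|/|U|$, and put $t=t_a$. Then $t$ is uniform on $U$. We call $A_t\cup\{t\}$ and $B_t$ the two *sides* and partition $U$ accordingly. A row that meets both sides is active. By (4),
$$\Pr[R_i\text{ is separated}]\le\mathbb E\,X(i,t)\le\ell_i/|U|\le2\ell_i/s.\tag{5}$$

To estimate the balance, draw $u,v\in U$ uniformly and independently of everything else. Let $U_b$ and $U_c$ be their cells. Given $J$ and the scheme, the indices $a,b,c$ are independent and identically distributed. Therefore
$$\Pr[t_a\text{ lies strictly between }t_b\text{ and }t_c]=\tfrac13\Pr[a,b,c\text{ distinct}]\ge\frac13-\frac{12\tau+1}{|U|}.$$
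In this event, $t_b$ and $t_c$ lie on different sides.

Now condition on $u$ and $t_b$. Since $d(u,t_b)\le4\tau<n$, we can fix a walk $W$ of length at most $4\tau$ between them. If $u$ and $t_b$ lie on different sides, then some row of $W$ is active at $t_a$. The terminals of the other cells are still uniform in their cells. By (4), the probability that $a\neq b$ and that $u,t_b$ lie on different sides is at most
$$\frac1{|U|}\sum_{j\in U\setminus U_b}X(W,j)\le\frac{4\tau}{|U|}.$$
The same bound holds for $v$ and $t_c$. Hence $u$ and $v$ lie on different sides with probability at least
$$\frac13-\frac{20\tau+1}{|U|}\ge\frac13-\frac1{25}-\frac1{25}>\frac14.$$

Let $x\le1/2$ be the fraction of $U$ in the smaller part. We have shown that $\mathbb E[2x(1-x)]\ge1/4$. The quantity $2x(1-x)$ is always at most $1/2$, and it is at most $1/8$ if $x<1/16$. Thus $\Pr[x\ge1/16]\ge1/3$. Conditioning on this event increases the bound (5) by a factor of at most 3. □

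*Proof of Theorem 2(1)* If $k<\max\{50,\sqrt n\}$, then $\log n=O(\log(2n/k))$, and Lemmas 2 and 4 apply. So assume that $k\ge50$ and $n/k\le k$. Define
$$\rho(v)=\min\{\rho\ge 0:|B(v,\rho)|\ge n/k\}.$$
The triangle inequality gives $|\rho(u)-\rho(v)|\le d(u,v)$.

We construct a dissection. A current set $S$ of size $s>k$ is processed as follows.

(a) Draw $\tau$ uniformly from $[s/2000,s/1000]$. Put $U=\{v\in S:\rho(v)\le\tau\}$ and $U'=S\setminus U$.

(b) Partition the metric space $U'$ by Lemma 1 with $\Delta=\tau$.

(c) If $|U|\ge s/2$, partition $U$ by Lemma 5. Otherwise, keep $U$ as one part.

A ball of radius $\tau$ centered in $U'$ has fewer than $n/k\le k$ elements, so all parts produced in (b) are final. The parts produced in (c) have size at most $15s/16$. Hence the recursion has depth $O(\log(2n/k))$.

Suppose that $R_i\subseteq S$. If $R_i$ is separated while $S$ is processed, then $\sigma(i)\le s$. Step (a) separates $R_i$ with probability at most $2000\,\ell_i/s$, because $\rho$ varies by at most $\ell_i$ on $R_i$. Step (c) does so with probability at most $6\ell_i/s$. These two steps contribute $O(\ell_i)$ per level to $\mathbb E\,\sigma(i)$.

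Given that $R_i\subseteq U'$, Step (b) separates $R_i$ with probability at most $(16\ell_i/\tau)(1+\ln(n/k))$, by (1). Its conditional contribution is therefore $O(\log(2n/k))\,\ell_i$. The event $R_i\subseteq U'$ occurs at most once in the whole recursion, since the parts of $U'$ are final.

Altogether, $\mathbb E\,\sigma(i)=O(\log(2n/k))\,\ell_i$, and Lemma 2 completes the proof. □

### 4.2 A matching lower bound

In this subsection, let $r=n/k$ and $\Lambda=10^6$. We may assume that $r$ exceeds any fixed constant, because every gap is at least 1. Then $n$ is large as well. The *matrix of a graph* has a column for each vertex and a row for each edge, with ones at the two ends of the edge.

**Lemma 6** *If $r$ is large enough, there is a graph $G$ on $n$ vertices with maximum degree at most $\Lambda$ and the following properties.*

(1) *Its matrix $M$ satisfies $\mathrm{OPT}(M)\ge n^2$.*

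(2) *Every nonempty set $S$ of at most $n/\sqrt r$ vertices spans at most $(1+\varepsilon)(|S|-1)$ edges, where $\varepsilon=120/\ln r$.*

*Proof* Include each edge independently with probability $200/n$.

The expected number of edges between two disjoint sets of size $\lfloor n/3\rfloor$ is at least $20n$. By the Chernoff bound, there are fewer than $10n$ with probability at most $e^{-2.5n}$. There are at most $3^n$ such pairs of sets. So, with probability $1-o(1)$, each pair is joined by at least $10n$ edges.

Put $\delta=40/\ln r\le1$. For $s\le n/\sqrt r$, the probability that some $s$ vertices span at least $(1+\delta)s$ edges is at most
$$\Big(\frac{en}s\Big)^s\Big(\frac{300s}n\Big)^{(1+\delta)s}\le\big(e\cdot300^2\,r^{-\delta/2}\big)^s\le1000^{-s}.$$
With probability at least $0.99$, this happens for no $s$.

Put $\gamma=(\ln r)/20$. The expected number of cycles of length at most $\gamma$ is $O(200^\gamma)=o(n)$. The second moment of a degree is at most $200^2+200$. Hence the expected number of edges at vertices of degree above $\Lambda$ is at most $n(200^2+200)/\Lambda<n/20$. By Markov's inequality, both numbers are at most $n$ with probability at least $0.9$.

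Take a graph with all these properties. Delete the edges at vertices of degree above $\Lambda$, and one edge from each cycle of length at most $\gamma$. In every ordering, at least $8n$ remaining edges join the first $\lfloor n/3\rfloor$ vertices to the last $\lfloor n/3\rfloor$. This proves Part (1).

A set $S$ with $|S|\le\gamma$ spans a forest. If $\gamma<|S|\le n/\sqrt r$, then $1/(|S|-1)\le2/\gamma=\delta$. So $S$ spans at most
$$(1+\delta)|S|\le(1+\delta)^2(|S|-1)\le(1+\varepsilon)(|S|-1)$$
edges. □

*Proof of Theorem 2(2)* Take $G$ and $M$ from Lemma 6. In this proof, distances are graph distances. Put
$$q=\Big\lfloor\frac{\ln r}{4\ln\Lambda}\Big\rfloor\ge1,\qquad\beta=\frac2q+\varepsilon=O(1/\ln r).$$
Let $X(e,j)=1$ if $j$ is within distance $2q-2$ of an end of the edge $e$, and $X(e,j)=\beta$ otherwise. Each row sum is at most $2\Lambda^{2q}+\beta n\le2\sqrt n+\beta n$. There are $O(n)$ rows, so $\langle\mathbb 1,X\rangle=O(n^2/\ln r)$.

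It remains to show that $X\in Q_k(M)$. Given $J$ with $1\le|J|\le k$, we construct a random ordering $\pi$ of $V$ with $\mathbb E\,X^\pi_J\le X_J$.

Draw $\theta$ uniformly from $\{0,\dots,q-1\}$, and let $S$ be the set of vertices within distance $\theta$ of $J$. Then $|S|\le k\Lambda^q\le n/\sqrt r$. Each edge has exactly one end in $S$ with probability at most $1/q$.

By Edmonds [11], the forest polytope of a graph consists of all nonnegative edge vectors whose sum over the edges spanned by any nonempty vertex set $S'$ is at most $|S'|-1$. By Lemma 6(2), the constant vector $1/(1+\varepsilon)$ lies in the forest polytope of $G[S]$. Hence there is a random forest on $S$ that omits each edge of $G[S]$ with probability at most $\varepsilon$.

Root its trees and draw a uniform residue modulo $q$. Delete every forest edge whose upper end has a depth with this residue. Each edge is deleted with probability $1/q$, and any two vertices in the same remaining component have distance at most $2q-2$. Let $\pi$ list these components one after another, followed by $V\setminus S$.

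Consider an edge $e$ and a column $j\in J$ at distance more than $2q-2$ from both ends of $e$. If both ends lie outside $S$, or both lie in the same component, then $X^\pi(e,j)=0$. Otherwise, $e$ leaves $S$, or was omitted from the forest, or was deleted. This has probability at most $\beta$. All other entries of $X_J$ equal 1, so $\mathbb E\,X^\pi_J\le X_J$. □

**Remark 1** No such theorem holds for arbitrary nonnegative costs. Let $n$ be odd and $R_j=\{j-1,j+1\}$, with indices modulo $n$. Let $C$ be the identity matrix. An ordering of cost zero would place every vertex of an odd cycle before both or after both of its neighbors, which is impossible.

If one column $j_0$ carries no cost, such an ordering exists. Take the odd-numbered vertices of the path left by removing $j_0$, then $j_0$, then the even-numbered vertices. Thus $\mathbb 1-C\in Q_{n-1}(M)$, and this point has cost zero.

## 5 The strength of minor cuts

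**Theorem 3** *Let $3\le k\le n$.*

(1) *For every $X\in L_k(M)$, there is a random ordering $\pi$ with $\mathbb E\,\lambda_\pi(i)=O(n/k+\log^2n)\,\ell_i$ for every row $i$.*

(2) *There is a matrix $M$ with $n$ columns and two ones per row, and a point $X\in L_k(M)$, such that $\mathrm{OPT}(M)=\Omega(n/k)\,\langle\mathbb 1,X\rangle$.*

*In particular, $g_L(n,k)=\Theta(n/k)$ for $k\le n/\log^2n$.*

### 5.1 Rounding

For $k<7$, Part (1) follows from $\lambda_\pi(i)\le n\le n\ell_i$. Let $k\ge7$ and $h=\lfloor k/7\rfloor$. Then Lemma 3 applies for all $q\le h+1$.

Lemmas 1–3 alone give the factor $O((n/k)\log n)$. To remove the logarithm from the main term, we first use a partition with somewhat larger parts and a smaller separation probability. It is based on exponential clocks, as in Miller, Peng, and Xu [17], with weights that depend on both the length and the number of steps of a walk.

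**Lemma 7** *For $X\in L_k(M)$, there is a random partition of $V$ that separates each $R_i$ with probability at most $54\ell_i/h$, and whose largest part has expected size $O(h\log n)$.*

*Proof* Define
$$F(v,c)=\sum_{q=0}^he^{-d_q(v,c)/h},\qquad G_q(v)=\sum_{c\in V}e^{-d_q(v,c)/h},\qquad H(v)=\sum_{q=0}^hG_q(v).$$
The numbers $G_q(v)$ are nondecreasing in $q$. We first show that
$$G_{h+1}(v)\le\frac{26}h\,H(v).\tag{6}$$

By Lemma 3, every column $z$ satisfies
$$G_{h+1}(z)\le\frac1h\int_0^\infty(6\rho+1)e^{-\rho/h}\,d\rho=6h+1.$$
Put $p=\lfloor h/2\rfloor$. For each $c$ with $d_{h+1}(v,c)<\infty$, take a walk attaining this value. Its columns are distinct. The columns $c$ whose walks have at most $p$ steps contribute at most $G_p(v)$ to $G_{h+1}(v)$.

For any other $c$, each of the first $p+1$ columns $z$ of its walk satisfies $d_{h+1}(v,c)\ge d_p(v,z)+d_{h+1}(z,c)$. Averaging over these $z$, we see that all such $c$ together contribute at most
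$$\frac1{p+1}\sum_{z\in V}e^{-d_p(v,z)/h}\,G_{h+1}(z)\le\frac{6h+1}{p+1}\,G_p(v)\le12\,G_p(v).$$
Thus $G_{h+1}(v)\le13\,G_p(v)$. Since $H(v)\ge(h/2)\,G_p(v)$, inequality (6) follows.

Now draw independent exponential random variables $E_c$ with mean 1, one for each $c\in V$. Assign each column $v$ to the *center* $c$ that maximizes $F(v,c)/E_c$. The columns with a common center form a part.

Fix a row $i$. Let $F^-_c$ and $F^+_c$ be the minimum and maximum of $F(u,c)$ over $u\in R_i$. All of $R_i$ is assigned to $c$ if $F_c^-/E_c>F_{c'}^+/E_{c'}$ for all $c'\ne c$. This event has probability at least $F^-_c/\sum_{c'}F^+_{c'}$, and these events are disjoint for different $c$.

Fix $v\in R_i$. For $u\in R_i$ we have $d_{q+1}(u,c)\le\ell_i+d_q(v,c)$, and the same holds with $u$ and $v$ exchanged. Hence
$$\sum_cF_c^-\ge e^{-\ell_i/h}\big(H(v)-G_{h+1}(v)\big),\qquad\sum_cF_c^+\le e^{\ell_i/h}\big(H(v)+G_{h+1}(v)\big).$$
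By (6), the probability that $R_i$ is separated is at most
$$1-\frac{\sum_cF_c^-}{\sum_cF_c^+}\le\frac{2\ell_i}h+\frac{2G_{h+1}(v)}{H(v)}\le\frac{54\ell_i}h.$$

Finally, let $Z=\ln(\max_cE_c/\min_cE_c)$. The maximum has mean at most $n$, and the minimum is exponential with mean $1/n$. Hence $\mathbb E\,Z\le2\ln n+1$. If $v$ is assigned to $c$, then
$$\frac{(h+1)e^{-d_h(v,c)/h}}{E_c}\ge\frac{F(v,c)}{E_c}\ge\frac{F(v,v)}{E_v}=\frac{h+1}{E_v},$$
so $d_h(c,v)\le hZ$. By Lemma 3, every part has at most $6hZ+1$ elements. □

*Proof of Theorem 3(1)* Partition $V$ by Lemma 7. Refine the result by an independent partition of $V$ from Lemma 1 with $\Delta=h$. A walk of length at most $h$ has at most $h$ steps. By Lemma 3, the resulting sets have size at most $6h+1\le k$, so we obtain a dissection. By (1) and independence,
$$\mathbb E\,\sigma(i)\le n\cdot\frac{54\ell_i}h+O(h\log n)\cdot\frac{16\ell_i}h(1+\ln n)=O(n/k+\log^2n)\,\ell_i.$$
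Now apply Lemma 2. □

### 5.2 A lower bound

*Proof of Theorem 3(2)* We may assume $n\ge6k$. There is a constant $\eta>0$ such that, for every even $N\ge4$, some cubic graph on $N$ vertices has at least $\eta b$ edges leaving each set of $b\le N/2$ vertices. This follows from Bollobás [2] for large $N$, and from connectivity for the finitely many other $N$.

Take such a graph for the largest even $N$ with $3Nk/2\le n$. Replace each edge by a path with $k$ edges, and call the original vertices *branch vertices*. The resulting graph $G$ has at most $n$ edges and $n'$ vertices, where $4n/9\le n'\le n$. Let $M$ be its matrix, padded with zero columns.

We first bound $\mathrm{OPT}(M)$. Consider a cut of $G$ with $\gamma$ edges, and let $S$ be a side with $b\le N/2$ branch vertices. Then $\gamma\ge\eta b$. Each of the $3N/2$ paths that meets $S$ either lies in $S$ or contains an edge of the cut. Hence
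$$|S|\le k(3b/2+\gamma)=O(k\gamma).$$
In any ordering of $G$, the cut after the first $p$ vertices therefore has $\Omega(\min\{p,n'-p\}/k)$ edges. Summing over $p$ gives $\mathrm{OPT}(M)=\Omega(n^2/k)$.

Next we define $X$. For a branch vertex $z$ and $0\le p\le k$, let $V(z,p)$ consist of the at most three vertices at position $p$ on the paths starting at $z$. Suppose that the edge $e$ joins positions $p$ and $p+1$ of the path from $z$ to $z'$. Let row $e$ of $X$ be the incidence vector of
$$V(z,p)\cup V(z,p+1)\cup V(z',k-p-1)\cup V(z',k-p).$$
Then $X\ge M$ and $\langle\mathbb 1,X\rangle\le12n$.

If $|J|\le k$, each component of the subgraph induced by $J$ contains at most one branch vertex. List the components one after another. Order a component with a branch vertex $z$ by distance from $z$, and every other component along its path. The patching of $M_J$ given by this ordering is at most $X_J$. Thus $X\in L_k(M)$. □

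**Remark 2** The upper bounds in Theorems 2 and 3 persist when further valid inequalities are added. The lower bounds concern the closures as defined, that is, cuts obtained from dominants. They do not cover inequalities with coefficients of both signs, such as those of [18], which the algorithm in [19] also uses.

## 6 Algorithmic aspects

The rounding procedure of Sect. 4 is constructive. This gives the following trade-off, which applies in particular to minimum linear arrangement.

**Corollary 1** *For every integer $r\ge2$, a randomized algorithm finds a patching of expected length $O(\log r)\,\mathrm{OPT}(M)$ in expected time $2^{n/r}\operatorname{poly}(m,n)$.*

*Proof* By Theorem 1 and the equivalence of optimization and separation [15, Ch. 6], we can separate over $K(M,J)$ in time $2^k\operatorname{poly}(m,n)$. Within the same time, we can write a point of $K(M,J)$ as a convex combination of vertices plus a nonnegative matrix. A scheme for a vertex $Y$ is recovered by calling the oracle with costs $\mathbb 1-Y$.

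There are at most $(en/k)^k$ sets $J$. Hence we can minimize $\langle\mathbb 1,X\rangle$ over $T_k(M)$ in time $(2en/k)^k\operatorname{poly}(m,n)$. The rounding needs polynomially many decompositions in expectation, since the conditioning in Lemma 5 takes at most three trials on average. The partitions of Lemma 1 can be sampled in polynomial time [4,16].

If $n\ge24r^2$, take $k=\lfloor n/(8r^2)\rfloor$. Then $(2en/k)^k\le2^{n/r}$ and $\log(2n/k)=O(\log r)$. Otherwise, take $k=3$. The running time is then polynomial, and $\log n=O(\log r)$. □

## 7 Conclusions

For minimum length patching, the strength of local cuts depends on how the unselected columns are treated. Deleting them leaves a worst-case gap of order at least $n/k$. Retaining them through minimum cuts leaves a gap of order $\log(2n/k)$, and no other valid inequalities of the dominant on $k$ columns improve this order.

Three questions remain open. We do not know whether minor cuts have a bounded gap when $k$ is a fixed fraction of $n$. We also do not know whether Theorem 2(1) extends to the objective that counts only the added ones. For minor cuts that objective has an infinite gap for every $k<n$, as the matrix of a cycle shows. Finally, our results are worst-case bounds, and the effect of terminal cuts in a branch-and-cut code has yet to be measured.
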